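# The radius of convergence of full-step Jacobian smoothing for monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jacobian smoothing method for the Nonlinear Complementarity Problem is known to converge with full steps in some neighborhood of a solution whose generalized Jacobians are nonsingular. For monotone problems, we prove convergence without this hypothesis and estimate the neighborhood. If $F$ is monotone and affine, the iteration with a constant smoothing parameter $\mu$ converges whenever $(x_0,F(x_0))$ lies within $c\sqrt\mu$ of $(x_*,F(x_*))$ for some solution $x_*$. The constant $c$ depends only on the complementarity function, and the order $\sqrt\mu$ is optimal. If $F$ is monotone with a Lipschitz Jacobian, we obtain a radius independent of the dimension and of the strict complementarity margin, provided that $F$ is strongly monotone or that $\mu$ is capped in the nearly degenerate rows. A switching rule keeps these radii and gives $q$-quadratic convergence when the limit satisfies the usual nonsingularity condition.

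**Keywords:** nonlinear complementarity problem; Jacobian smoothing; radius of convergence; monotone mapping; $q$-quadratic convergence.

## 1. Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the Nonlinear Complementarity Problem (NCP) asks for $x\in\mathbb R^n$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$

It models many equilibrium problems in engineering and economics [1]. For $\lambda\in(0,4)$, the function of Kanzow and Kleinmichel [2],

$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,$$

turns the NCP into the nonsmooth system $\Phi_\lambda(x)=0$, whose components are $\varphi_\lambda(x_i,F_i(x))$. The choice $\lambda=2$ gives the Fischer–Burmeister function. We write $\partial_C\Phi_\lambda(x)$ for the set of matrices whose $i$-th row belongs to Clarke's generalized gradient [3] of the $i$-th component.

Jacobian smoothing, due to Chen, Qi and Sun [4] and developed by Kanzow and Pieper [5], smooths the matrix of the Newton equation and keeps its right-hand side. Arenas, Martínez and Pérez [6] apply it with

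$$\varphi_{\lambda\mu}(a,b)=\sqrt{(a-b)^2+\lambda ab+(4-\lambda)\mu}-a-b$$

and the corresponding mapping $\Phi_{\lambda\mu}$. Their iteration takes full steps:

$$\Phi'_{\lambda\mu_k}(x_k)s_k=-\Phi_\lambda(x_k),\qquad x_{k+1}=x_k+s_k. \tag{1}$$

Their main result is local $q$-quadratic convergence to a solution $x_*$, if $F'$ is locally Lipschitz and all matrices in $\partial_C\Phi_\lambda(x_*)$ are nonsingular. This rate requires $\mu_k$ to decrease fast enough, as in [5]; see Example 4.2. The neighborhood of convergence is not estimated. In arguments of this kind it depends on the norms of the inverses and on the strict complementarity margin, that is, the smallest positive number among the $x_i^*+F_i(x_*)$.

Weaker hypotheses and larger regions of convergence have been obtained by changing the method. Kanzow and Pieper [5] add a line search and gradient steps. The methods studied in [7] need only a piecewise error bound, but solve constrained subproblems. For monotone problems one can use linear complementarity subproblems followed by projections [8], proximal outer iterations [9], or proximal Newton subproblems [10]. Splitting methods [11] also converge globally on monotone problems, but they need the resolvent of $F$. On the negative side, Newton's method with full steps for the minimum function can cycle on linear problems with a $P$-matrix [12].

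In this paper, we show that for monotone problems the smoothing of the Jacobian can replace both the nonsingularity hypothesis and the line search. Distances are measured on the graph of $F$,

$$d(x,x')=\big(\|x-x'\|^2+\|F(x)-F(x')\|^2\big)^{1/2},$$

where $\|\cdot\|$ is the Euclidean norm. Our results are the following.

- If $F$ is monotone and affine, (1) with $\mu_k\equiv\mu$ converges to a solution whenever $d(x_0,x_*)\le c\sqrt\mu$ for some solution $x_*$. Here $c$ depends only on $\lambda$. The solutions may be singular, degenerate and nonisolated.
- The order $\sqrt\mu$ is optimal for every $\lambda$. In particular, the unsmoothed Newton method has no uniform radius, even for one fixed positive definite matrix.
- If $F$ is monotone and $F'$ is $L$-Lipschitz, the radius is further limited by a term proportional to $1/L$. This holds for (1) itself when $F$ is strongly monotone, and for all monotone $F$ when $\mu$ is capped in the nearly degenerate rows. No error bound is assumed.
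- A switching rule for $\mu_k$ keeps these radii and gives $q$-quadratic convergence when the limit satisfies the nonsingularity condition of [6]. It also retains the local result of [6] for nonmonotone $F$.

To our knowledge, no radius independent of the problem was known for (1) on monotone affine problems. Two earlier ideas are related to our proof. In the formal limit $\lambda\to0$, $\mu\to\infty$, iteration (1) for affine $F$ becomes the modulus method [13], a form of Peaceman–Rachford splitting [11], and we use the coordinates $x\pm F(x)$ that are customary there. Also, after a change of variable, the integral term of our Lyapunov function for (1) is the Bregman distance of a logarithmic-quadratic kernel like the one in [14].

Section 2 studies the smoothing one row at a time and constructs the Lyapunov function. Section 3 contains the algorithm and its convergence theory. Section 4 gives examples that show the limits of the theory, and Section 5 closes with some remarks.

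## 2. The smoothing and a Lyapunov function

Fix $\lambda\in(0,4)$, and put $\theta=\lambda/4$ and $\nu=(4-\lambda)\mu$. The letters $c$ and $C$ denote positive constants that depend only on $\lambda$ and may change from line to line. Constants denoted by $K$ may depend on the problem. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of the plane.

The *coordinates* of a pair $(a,b)$ are

$$u=a+b,\qquad w=\big(\sqrt\theta\,(a+b),\ \sqrt{1-\theta}\,(a-b)\big),\qquad g=|w|,\qquad v=w/g,$$

with $v=(1,0)$ if $w=0$. The map $(a,b)\mapsto w$ is a linear isomorphism, with $|w|^2\le2(a^2+b^2)$ and $|w(0,b)|=|b|$. Moreover,

$$\varphi_\lambda=g-u,\qquad \varphi_{\lambda\mu}=\sqrt{g^2+\nu}-u,\qquad u^2-|w|^2=(4-\lambda)ab. \tag{2}$$

**Definition 2.1.** Let $\mu\in(0,\infty]$ and $\kappa\in[0,\lambda/128]$, with $\kappa>0$ if $\mu=\infty$. For $t\ge0$, put

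$$\tau(t)=\max\Big\{\kappa,\ \frac{t}{\sqrt{t^2+\nu}}\Big\},\qquad \sigma(t)=1-\tau(t).$$

Let $u_i,w_i,g_i,v_i$ be the coordinates of $(x_i,F_i(x))$, and let $\tau_i=\tau(g_i)$, $\sigma_i=\sigma(g_i)$. The matrix $J(x)$ is defined by

$$[J(x)s]_i=\tau_i\big\langle v_i,\,w(s_i,[F'(x)s]_i)\big\rangle-u(s_i,[F'(x)s]_i).$$

For $\kappa=0$, (2) shows that $J(x)=\Phi'_{\lambda\mu}(x)$, the matrix in (1). For $\kappa>0$, a row with $g_i>0$ is the corresponding row of the smoothed Jacobian with the capped parameter $\min\{\mu,(\kappa^{-2}-1)g_i^2/(4-\lambda)\}$.

Let $\hat u_i,\hat w_i$ be the coordinates of the linearized pair $(x_i+s_i,[F(x)+F'(x)s]_i)$. By (2), the system $J(x)s=-\Phi_\lambda(x)$ reads

$$\hat u_i=\sigma_ig_i+\tau_i\langle v_i,\hat w_i\rangle,\qquad i=1,\dots,n. \tag{3}$$

**Lemma 2.2.** *If $F'(x)$ is positive semidefinite, then $J(x)$ is nonsingular. If $F'(x)$ is positive definite, then every matrix in $\partial_C\Phi_\lambda(x)$ is nonsingular. Symmetry is not assumed.*

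*Proof.* Let $u_i',w_i'$ be the coordinates of $(s_i,[F'(x)s]_i)$. By (2),

$$\sum_i\big(u_i'^2-|w_i'|^2\big)=(4-\lambda)\,s^TF'(x)s .$$

If $J(x)s=0$, then $|u_i'|\le\tau_i|w_i'|$ with $\tau_i<1$. Hence all $w_i'$ vanish, and $s=0$. If $s$ is in the kernel of a matrix of $\partial_C\Phi_\lambda(x)$, then $|u_i'|\le|w_i'|$, so $s^TF'(x)s\le0$. ∎

In the rest of this section we take $\nu=1$; other finite values follow by scaling. Then

$$\frac1{2(1+t^2)}\le\sigma(t)\le\frac1{1+t^2},\qquad 0\le\tau'(t)\le(1+t^2)^{-3/2}\ \text{ a.e.} \tag{4}$$

Fix a pair $(\bar a,\bar b)$ with $\varphi_\lambda(\bar a,\bar b)=0$ and coordinates $\bar w,\bar v$. Put $R=\bar a+\bar b=|\bar w|$ and $\Lambda=\sqrt{1+R^2}$, and define

$$A(w)=Rg-\langle\bar w,w\rangle=\tfrac12Rg\,|v-\bar v|^2,\qquad V(w)=2\int_R^g\sigma(t)(t-R)\,dt+A(w).$$

Since $|w-\bar w|^2=(g-R)^2+2A(w)$, we have $0\le V(w)\le|w-\bar w|^2$. If $R,g>0$, the first entry of $v-\bar v$ is $\sqrt\theta\,(u/g-1)$. It follows that, in all cases,

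$$2g\,A(w)\ge\theta R\,(g-u)^2. \tag{5}$$

We drop the index $i$ and write $\tau=\tau(g)$, $\sigma=\sigma(g)$. Equation (3) is equivalent to

$$(\hat u-R)-\tau\langle v,\hat w-\bar w\rangle=r,\qquad r:=\sigma(g-R)-\tau\big(R-\langle v,\bar w\rangle\big). \tag{6}$$

The next lemma collects the bounds that hold where $V$ is small.

**Lemma 2.3.** *If $V=V(w)<1/18$, then*

$$|g-R|\le\frac\Lambda2,\qquad \frac29\le\Lambda^2\sigma\le4,\qquad |w-\bar w|\le3\Lambda\sqrt V,\qquad \frac{r^2}{\sigma}\le CV .$$

*Moreover, $\min\{\sqrt V,1/5\}$ is Lipschitz on $\mathbb R^2$ with constant $C$.*

*Proof.* If $|t-R|\le\Lambda/2$, then $\Lambda/2\le\sqrt{1+t^2}\le3\Lambda/2$, and (4) gives $2/9\le\Lambda^2\sigma(t)\le4$. Hence

$$V\ge\tfrac29\min\{(g-R)^2/\Lambda^2,\ 1/4\}+A(w),$$

and the first three bounds follow.

Put $\gamma=|Rv-\bar w|$. If $R\le2$, then $\gamma\le2|w-\bar w|\le C\sqrt V$. If $R>2$, then $g\ge R/3$ and $\gamma^2=2RA(w)/g\le6V$. Thus $\gamma\le C\sqrt V$ in both cases.

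The number $\xi=R-\langle v,\bar w\rangle$ satisfies $0\le\xi\le\gamma$ and $2R\xi=\gamma^2$. Therefore $\Lambda\xi\le\gamma+\gamma^2/2\le C\sqrt V$. Also $\Lambda\sigma|g-R|\le12\sqrt V$. So $\Lambda|r|\le C\sqrt V$, which gives the fourth bound.

Finally, for $w\ne0$ we have $\nabla V=2\sigma(g-R)v+Rv-\bar w$, so $|\nabla V|\le C\sqrt V$ where $V<1/18$. The continuous function $\min\{\sqrt V,1/5\}$ is therefore locally $C$-Lipschitz outside the points $0$ and $\bar w$, and hence $C$-Lipschitz on the plane. ∎

The following inequality is the basis of the convergence theory. It concerns a single row and does not involve $F$.

**Lemma 2.4.** *Let $\delta=\theta/12800$. Suppose that the coordinates of $(a,b)$ and $(\hat a,\hat b)$ satisfy* (3), *and that $|w-\bar w|\le\delta\Lambda$ and $|\hat w-\bar w|\le\delta\Lambda$. Then*

$$V(w)-V(\hat w)\ \ge\ (4-\lambda)(\hat a-\bar a)(\hat b-\bar b)+\tfrac1{10}\,\tau\sigma\,|\hat w-w|^2 .$$

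*Proof.* Put $h=|\hat w|$, $\hat\varphi=h-\hat u$, $A=A(w)$, $\hat A=A(\hat w)$, and

$$E=h-\langle v,\hat w\rangle=\tfrac12h|v-\hat v|^2\in[0,2h].$$

Let $p$ and $p_\perp$ be the components of $\hat w-w$ along $v$ and orthogonal to $v$. Then $p=h-g-E$ and $p_\perp^2=E(2h-E)$. By (3), $\hat u=\sigma g+\tau(g+p)$, and therefore

$$\hat\varphi=\sigma(h-g)+\tau E,\qquad h^2-\hat u^2=\sigma(h^2-g^2)+\tau\sigma p^2+\tau p_\perp^2 . \tag{7}$$

Applying (2) to $(\hat a-\bar a,\hat b-\bar b)$ and using (7), we get

$$\begin{aligned}-(4-\lambda)(\hat a-\bar a)(\hat b-\bar b)&=h^2-\hat u^2-2R\hat\varphi+2\hat A\\&=\sigma\big[(h-R)^2-(g-R)^2\big]+\tau\sigma p^2+\tau p_\perp^2-2\tau RE+2\hat A .\end{aligned}$$

On the other hand,

$$V(\hat w)-V(w)=\sigma\big[(h-R)^2-(g-R)^2\big]-I+\hat A-A,\qquad I:=2\int_g^h(\tau(t)-\tau(g))(t-R)\,dt .$$

These two identities give $V(w)-V(\hat w)=(4-\lambda)(\hat a-\bar a)(\hat b-\bar b)+Z$, where

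$$Z=\tau\sigma p^2+\tau p_\perp^2-2\tau RE+A+\hat A+I .$$

It remains to prove that $Z\ge\tau\sigma(p^2+p_\perp^2)/10$.

We use two facts. First, $|v-\hat v|\le|v-\bar v|+|\hat v-\bar v|$ and the Cauchy–Schwarz inequality give

$$(g+h)(A+\hat A)\ge gRE. \tag{8}$$

Second, $\tau(\cdot)$ is nondecreasing. So $I$ is the integral of $t-R$ against a nonnegative measure on the interval between $g$ and $h$, of mass at most $(h-g)^2\sup\tau'$, the supremum being taken over that interval.

*Case 1: $R\le\theta/64$.* Here $g,h,\tau\le\theta/32$ and $I\ge-R(h-g)^2$. We claim that

$$A+\hat A\ge\theta RE/8. \tag{9}$$

If $h\le7g$, this follows from (8), or from $E=0$ when $g=0$. If $h>7g$, then (7) gives $\hat\varphi\ge\frac{31}{32}\cdot\frac67h\ge h/\sqrt2$. By (5), $\hat A\ge\theta Rh/4\ge\theta RE/8$. This proves (9).

By (7) and $E\le2h$, we have $(h-g)^2\le3\hat\varphi^2+3\tau^2E^2\le3\hat\varphi^2+\tau E$. Using (5) and (9),

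$$2\tau RE+R(h-g)^2\le3\tau RE+\frac{6h}\theta\hat A\le\frac{24\tau+6h}{\theta}(A+\hat A)\le A+\hat A .$$

Hence $Z\ge\tau\sigma p^2+\tau p_\perp^2$, which is enough.

*Case 2: $R>\theta/64$.* Put $\varepsilon=1/100$. Now $\delta\Lambda\le\varepsilon R$, so $w$ and $\hat w$ lie within $\varepsilon R$ of $\bar w$. Consequently $|p|\le2\varepsilon R$ and $E\le4\varepsilon R$, and (8) gives $A+\hat A\ge RE/3$. Since $2h-E=h+g+p$,

$$(2-4\varepsilon)RE\le p_\perp^2\le(2+2\varepsilon)RE .$$

Every $t$ between $g$ and $h$ satisfies $t\ge0.98\,g$, and $R\le g/0.99$. By (4),

$$R\,\tau'(t)\le1.1\,g(1+g^2)^{-3/2}\le3\tau\sigma .$$

Therefore $|I|\le3\varepsilon\tau\sigma(p+E)^2\le6\varepsilon(\tau\sigma p^2+RE)$. Altogether,

$$Z\ge(1-6\varepsilon)\tau\sigma p^2+\big(\tfrac13-10\varepsilon\big)RE\ge\tfrac1{10}\big(\tau\sigma p^2+p_\perp^2\big).\qquad∎$$

## 3. Algorithm and convergence theory

The algorithm works with a constant smoothing parameter. It replaces that parameter by a very small one whenever the resulting step is short enough.

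**Algorithm 3.1.** Choose $x_0$, $\lambda\in(0,4)$, parameters $\mu,\kappa$ as in Definition 2.1, and $\rho_0\ge0$. For $k=0,1,\dots$, while $\Phi_\lambda(x_k)\ne0$:

*Step 1* (skipped if $\rho_0=0$). Put $\mu_k=\|\Phi_\lambda(x_k)\|^4$ and $\tilde x=x_k-\Phi'_{\lambda\mu_k}(x_k)^{-1}\Phi_\lambda(x_k)$. If $\tilde x$ exists and $d(\tilde x,x_k)\le\rho_k/2$, accept it: set $x_{k+1}=\tilde x$ and $\rho_{k+1}=\rho_k/2$.

*Step 2.* Otherwise, set $x_{k+1}=x_k-J(x_k)^{-1}\Phi_\lambda(x_k)$ and $\rho_{k+1}=\rho_k$.

For $\kappa=0$, the algorithm is iteration (1) with a particular choice of smoothing parameters. For $\kappa=\rho_0=0$, it is (1) with $\mu_k\equiv\mu$. We count finite termination as convergence.

We use the following hypotheses. The first three are those of [6].

**H1.** The NCP has a solution $x_*$.

**H2.** $F'$ is locally Lipschitz.

**H3.** Every matrix in $\partial_C\Phi_\lambda(x_*)$ is nonsingular.

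**H4.** There are an open convex set $\Omega\ni x_*$ and numbers $m\in[0,1]$ and $L\ge0$ such that $F'$ is $L$-Lipschitz on $\Omega$, and $s^TF'(x)s\ge m\|s\|^2$ for all $x\in\Omega$ and $s\in\mathbb R^n$.

The case $m=0$ of H4 is plain monotonicity. We begin with the local result of [5, 6], in the form needed here.

**Lemma 3.2.** *Assume* H1–H3 *(with* H2 *needed only near $x_*$), and let $\rho_0>0$. If $x_0$ is close enough to $x_*$, then Step 1 is always accepted and $x_k\to x_*$ $q$-quadratically. Moreover, any infinite sequence of the algorithm that converges to $x_*$ accepts Step 1 for all large $k$ and converges $q$-quadratically.*

*Proof.* In this proof $\mu$ denotes a small variable parameter. Put $z_i=(x_i,F_i(x))$ and $z_i^*=(x_i^*,F_i(x_*))$.

The convex functions $\varphi_{\lambda\mu}$ have uniformly bounded gradients and tend uniformly to $\varphi_\lambda$. Passing to the limit in the gradient inequality shows that every limit of $\nabla\varphi_{\lambda\mu}(z_i)$, as $(x,\mu)\to(x_*,0)$, lies in $\partial\varphi_\lambda(z_i^*)$. The chain rule holds with equality for a convex function of a $C^1$ mapping [3, Theorem 2.3.10]. Hence every limit of $\Phi'_{\lambda\mu}(x)$ lies in $\partial_C\Phi_\lambda(x_*)$. By H3, the inverses exist and are bounded for $(x,\mu)$ near $(x_*,0)$.

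The $i$-th component of $\Phi'_{\lambda\mu}(x)(x-x_*)-\Phi_\lambda(x)$ is

$$\big[\nabla\varphi_{\lambda\mu}(z_i)^T(z_i-z_i^*)-\varphi_\lambda(z_i)\big]+O(\|x-x_*\|^2).$$

If $z_i^*\ne0$, the bracket is $O(\|x-x_*\|^2+\mu)$ by smoothness. If $z_i^*=0$, it equals $g_i^2/\sqrt{g_i^2+\nu}-g_i$, whose modulus is at most $\sqrt\nu$. In Step 1 we have $\sqrt{\mu_k}=O(e_k^2)$, where $e_k=\|x_k-x_*\|$. So there is a constant $K$ such that, for small $e_k$,

$$\|\tilde x-x_*\|\le Ke_k^2\le e_k/2,\qquad d(\tilde x,x_k)\le Ke_k .$$

If $e_k$ is small and $Ke_k\le\rho_k/2$, then Step 1 is accepted and the same conditions hold at $k+1$. This proves the first claim.

Now let $x_k\to x_*$. Step 1 is accepted infinitely often, because otherwise $\rho_k$ would eventually be constant while $Ke_k\to0$. At a late accepted step, $e_k\le2\|\tilde x-x_k\|\le\rho_k$. Hence $Ke_{k+1}\le K^2e_k\rho_k\le\rho_{k+1}/2$, and the first argument applies. ∎

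Under H1 and H4, let $V_i$ be the function $V$ of Section 2 for the pair $(x_i^*,F_i(x_*))$. Put

$$\Theta=\Big(1+\frac{\|x_*+F(x_*)\|_\infty^2}{\nu}\Big)^{1/2},$$

so that $\Theta=1$ if $\mu=\infty$. For $\nu=1$ we have $\Lambda_i\le\Theta$, and we define

$$U(x)=\sum_iV_i(w_i)+\frac{(4-\lambda)m}{2}\|x-x_*\|^2\ \le\ 4\,d(x,x_*)^2 .$$

The next lemma shows that Step 2 decreases $U$.

**Lemma 3.3.** *There are $c_1,C_1>0$, depending only on $\lambda$, with the following property. Assume* H1, H4 *and $\nu=1$. Let $0<\eta\le c_1$ satisfy $L\Theta^3\eta\le c_1(m+\kappa)$, and let $\Omega$ contain the closed ball of radius $C_1\Theta\eta$ about $x_*$. If $U(x)\le\eta^2$, then $d(x,x_*)\le C_1\Theta\eta$, the point $x^+=x-J(x)^{-1}\Phi_\lambda(x)$ exists, and*

$$U(x)-U(x^+)\ge c\Big(m\|x-x_*\|^2+\Theta^{-2}\sum_i\tau_i\,[\Phi_\lambda(x)]_i^2\Big).$$

*Proof.* We take $c_1$ small and $C_1$ large; the constants $c,C$ below do not depend on them. Lemma 2.3 applies to every row and gives $d(x,x_*)\le C\Theta\eta$. So $x\in\Omega$, and $x^+$ exists by Lemma 2.2. Put

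$$s=x^+-x,\qquad e=x-x_*,\qquad e^+=x^+-x_*,\qquad \hat y=F(x)+F'(x)s .$$

We first show that the linearized pairs $(x_i^+,\hat y_i)$ are in the range of Lemma 2.4. We have $\hat y-F(x_*)=F'(x)e^++\zeta$, where

$$\|\zeta\|\le\tfrac12L\|e\|^2\le CL\Theta^2\eta^2\le\eta/\Theta .$$

Let $u_i',w_i'$ be the coordinates of $(e_i^+,[F'(x)e^+]_i)$. By (6),

$$u_i'=\tau_i\langle v_i,w_i'\rangle+r_i',\qquad |r_i'|\le|r_i|+2|\zeta_i| .$$

Convexity of the square gives $u_i'^2\le\tau_i|w_i'|^2+r_i'^2/\sigma_i$. By (2) and H4, $\sum u_i'^2\ge\sum|w_i'|^2$. Together with Lemma 2.3, this yields

$$\sum_i\sigma_i|w_i'|^2\le\sum_i\frac{r_i'^2}{\sigma_i}\le C\big(\eta^2+\Theta^2\|\zeta\|^2\big)\le C\eta^2 .$$

Since $|\hat w_i-\bar w_i|\le|w_i'|+|\zeta_i|$, it follows that $\sum_i|\hat w_i-\bar w_i|^2/\Lambda_i^2\le C\eta^2$. Thus Lemma 2.4 applies to every row. Also $\|e^+\|,\|s\|\le C\Theta\eta$, so $x^+\in\Omega$ and

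$$\Delta:=\|F(x^+)-\hat y\|\le\tfrac12L\|s\|^2\le\eta/\Theta .$$

Next we sum the inequalities of Lemma 2.4. With $Q=\frac1{10}\sum_i\tau_i\sigma_i|\hat w_i-w_i|^2$, hypothesis H4 gives

$$\sum_iV_i(w_i)-\sum_iV_i(\hat w_i)\ge(4-\lambda)\,(e^+)^T(\hat y-F(x_*))+Q\ge(4-\lambda)m\|e^+\|^2+Q-C\Theta\eta\Delta .$$

In particular, $\sum V_i(\hat w_i)\le C\eta^2$. Let $w_i^+$ be the coordinate of $(x_i^+,F_i(x^+))$. The Lipschitz property in Lemma 2.3 and the triangle inequality give

$$\sum_iV_i(w_i^+)\le\Big[\Big(\sum_iV_i(\hat w_i)\Big)^{1/2}+C\Delta\Big]^2\le\sum_iV_i(\hat w_i)+C\eta\Delta .$$

The truncation at $1/5$ is inactive here, because the bracket is at most $C\eta<1/5$. Therefore

$$U(x)-U(x^+)\ge P-C\Theta\eta L\|s\|^2,\qquad P:=\frac{(4-\lambda)m}2\big(\|e\|^2+\|e^+\|^2\big)+Q .$$

Since $\tau_i\ge\kappa$, $\sigma_i\ge\frac29\Theta^{-2}$ and $|\hat w_i-w_i|\ge c|s_i|$, we have $P\ge c(m+\kappa)\Theta^{-2}\|s\|^2$. The condition on $L$ then gives $U(x)-U(x^+)\ge P/2$. Finally, $|[\Phi_\lambda(x)]_i|=|[J(x)s]_i|\le C|\hat w_i-w_i|$, and the lemma follows. ∎

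We can now prove the main result.

**Theorem 3.4.** *There are $c_0,C_0>0$, depending only on $\lambda$, with the following property. Assume* H1 *and* H4, *and put $D=d(x_0,x_*)+\rho_0$. Suppose that*

$$D\le c_0\sqrt\mu,\qquad L\,\Theta^3D\le c_0\,(m+\kappa), \tag{10}$$

*and that $\Omega$ contains the closed ball of radius $C_0\Theta D$ about $x_*$. Then Algorithm 3.1 is well defined and converges to a solution $\bar x$ of the NCP. Moreover:*

(a) *$d(x_k,x_*)\le C_0\Theta D$ for all $k$. If $\mathcal S$ is the set of iterations that use Step 2, then*

$$\sum_{k\in\mathcal S}\Big(m\|x_k-x_*\|^2+\kappa\|\Phi_\lambda(x_k)\|^2+\frac{\|\Phi_\lambda(x_k)\|_3^3}{\Theta\sqrt\mu}\Big)\le C_0\Theta^2D^2 . \tag{11}$$

(b) *If $\rho_0>0$ and* H3 *holds at $\bar x$, the convergence is $q$-quadratic. Hypothesis* H3 *is automatic if $m>0$.*

(c) *Let $\rho_0=0$. The convergence is $r$-linear if $m>0$. It is also $r$-linear if $\kappa>0$ and, near $\bar x$, the distance from $x$ to the solution set is $O(\|\Phi_\lambda(x)\|)$.*

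*Proof.* We may assume $D>0$. Then (10) implies that $L=0$ or $m+\kappa>0$.

*Part (a) for finite $\mu$.* Of Step 1 we use only the bound $d(x_{k+1},x_k)\le\rho_k-\rho_{k+1}$. Dividing $x$, the values of $F$ and $\rho_k$ by $\sqrt\nu$, we may therefore assume $\nu=1$. This scaling preserves $m$, $\Theta$, $LD$ and $D/\sqrt\mu$.

The number $\sqrt{U(x)}$ is the Euclidean norm of a vector whose entries are the $\sqrt{V_i}$ and a multiple of $\|x-x_*\|$. By Lemma 2.3, there is $C_2$, depending only on $\lambda$, such that

$$\sqrt{U(x')}\le\sqrt{U(x)}+C_2\,d(x,x') \tag{12}$$

whenever the right-hand side is less than $1/5$.

Put $\eta=(2+C_2)D$. For small $c_0$ and large $C_0$, we have $\eta<1/5$ and $\eta$ satisfies the conditions of Lemma 3.3. By induction, using that lemma for Step 2 and (12) for Step 1, the iterates exist and $\sqrt{U(x_k)}+C_2\rho_k$ is nonincreasing and at most $\eta$. This gives the bound on $d(x_k,x_*)$.

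The accepted Steps 1 increase $U$ by at most $2\eta C_2\rho_0$ in total. So the decreases of $U$ at the iterations in $\mathcal S$ add up to at most $CD^2$. By Lemma 2.3, $\sqrt{1+g_i^2}\le3\Theta/2$. Since $|\varphi_\lambda|\le Cg$, we get

$$\tau_i\ge\max\{\kappa,\ c\,|[\Phi_\lambda(x_k)]_i|/\Theta\}.$$

Now (11) follows from Lemma 3.3.

*Part (a) for $\mu=\infty$.* Halve $c_0$ and double $C_0$. The case already proved then applies to every sufficiently large finite $\mu'$, and it bounds the $g_i$ along the run independently of $\mu'$. Since $\kappa>0$, for large $\mu'$ all the $\tau_i$ along that run equal $\kappa$. The run therefore coincides with the run for $\mu=\infty$.

*Convergence.* The sequence stays in a compact subset of $\Omega$. If $\mathcal S$ is infinite, then $\Phi_\lambda(x_k)\to0$ along $\mathcal S$ by (11). If $\mathcal S$ is finite, the steps tend to zero and their matrices are bounded, so again $\Phi_\lambda(x_k)\to0$. Hence some accumulation point $\bar x\in\Omega$ is a solution.

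Either $\rho_k\to0$, or the tail of the sequence uses only Step 2 and is a run with $\rho_0=0$. In both cases we may restart the analysis with $\bar x$ in place of $x_*$, at an iterate for which the new value of $D$ is arbitrarily small. The hypotheses then hold, because $L=0$ or $m+\kappa>0$. By (a), all later iterates are arbitrarily close to $\bar x$. Thus $x_k\to\bar x$.

*Part (b)* follows from Lemmas 3.2 and 2.2.

*Part (c).* If $m>0$, then (11) gives $\bar x=x_*$. Restarting at $x_k$ gives $\sum_{j\ge k}\|x_j-x_*\|^2\le K\|x_k-x_*\|^2$ for large $k$, so these tail sums decrease geometrically. In the other case, restart at $x_k$ with a nearest solution in place of $x_*$. For large $k$, part (a) gives

$$\sum_{j\ge k}\|\Phi_\lambda(x_j)\|^2\le K\|\Phi_\lambda(x_k)\|^2,\qquad \|x_k-\bar x\|\le K\|\Phi_\lambda(x_k)\| ,$$

and we conclude in the same way. ∎

Conditions (10) involve neither $n$ nor the strict complementarity margin. The factor $\Theta$ depends on the largest of the numbers $x_i^*+F_i(x_*)$, and it tends to $1$ as $\mu$ grows. The first corollary concerns iteration (1) with no modification.

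**Corollary 3.5.** *Let $0<\mu<\infty$ and let $x_*$ be a solution. Iteration* (1) *with $\mu_k\equiv\mu$ is well defined and converges to a solution in each of the following cases.*

(a) *$F$ is monotone and affine, and $d(x_0,x_*)\le c_0\sqrt\mu$.*

(b) H4 *holds with $\Omega=\mathbb R^n$ and $m,L>0$, and $d(x_0,x_*)\le c_0\min\{\sqrt\mu,\ m/(L\Theta^3)\}$.*

(c) H4 *holds with $m=0$, all components of $x_*+F(x_*)$ are positive, and $x_0$ is close enough to $x_*$.*

*Proof.* Cases (a) and (b) are Theorem 3.4 with $\kappa=\rho_0=0$. In case (c), put $R_i=x_i^*+F_i(x_*)$ and choose $\kappa\in(0,\lambda/128]$ smaller than every $R_i/\sqrt{R_i^2+\nu}$. For $x_0$ near $x_*$, the theorem applies with this $\kappa$ and $\rho_0=0$. By its part (a), the iterates stay in a neighborhood of $x_*$ where $J=\Phi'_{\lambda\mu}$. ∎

The second corollary allows an arbitrary starting point. For nonlinear $F$, it uses the fact that positive multiples of $F$ define the same NCP.

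**Corollary 3.6.** *Let $F$ be monotone on $\mathbb R^n$ and assume* H1 *and* H2. *Take $\mu=\infty$, $\kappa=\lambda/128$, any $\rho_0\ge0$ and any $x_0$.*

(a) *If $F$ is affine, Algorithm 3.1 converges to a solution.*

(b) *In general, for $j=1,2,\dots$, run the algorithm from $x_0$ on the mapping $2^{-j}F$. Abandon run $j$ as soon as*

$$\|x_k\|+\sum_{i\in\mathcal S,\ i<k}\|\Phi_\lambda(x_i)\|^2>j,$$

*where $\Phi_\lambda$ refers to the scaled mapping. Then only finitely many runs are abandoned, and the next run converges to a solution.*

*Proof.* In (a), conditions (10) are void. In (b), all steps exist by Lemma 2.2. The numbers $D$ are bounded independently of $j$, and the Lipschitz constant of $2^{-j}F'$ on a fixed ball tends to zero. So Theorem 3.4 applies for large $j$, with bounds independent of $j$, and such a run is not abandoned.

Any run that is not abandoned is bounded and has square-summable residuals along $\mathcal S$. The convergence argument in the proof of Theorem 3.4 applies to it, with $\Omega$ a large ball. ∎

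## 4. Examples

The first example shows that the radius in Corollary 3.5(a) has the right order. Circulant matrices were used in [12] to produce cycles for the minimum function. For $\varphi_\lambda$ the Newton matrix varies continuously with the iterate, so we need a different construction.

**Theorem 4.1.** *For every $\lambda\in(0,4)$ there are a dimension $n$, a positive definite (not necessarily symmetric) matrix $M\in\mathbb R^{n\times n}$ and a constant $C_3$ with the following property. For every $\mu>0$ there are $q$ and $x_0$ such that the solution $x_*$ for $F(x)=Mx+q$ satisfies $d(x_0,x_*)=C_3\sqrt\mu$, and iteration* (1) *fails to converge to $x_*$ for every choice of parameters $\mu_k\in[0,\mu]$.*

*Proof.* We construct an attracting cycle for $\mu_k\equiv0$. In that case, by Euler's identity, a step for affine $F$ maps nonzero pairs $z_i$ to pairs $z_i^+$ with $\nabla\varphi_\lambda(z_i)^Tz_i^+=0$.

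*The ratio map.* Put $\beta=\lambda/2-1\in(-1,1)$ and $G(t)=\sqrt{1-2\beta t+t^2}$. For $t>0$, the vector $-\nabla\varphi_\lambda(1,-t)$ is a positive multiple of $(f(t),1)$, where

$$f(t)=\frac{G(t)-1+\beta t}{G(t)+t-\beta}\in(0,1).$$

Say that a pair has *ratio* $t$ if it is a positive multiple of $(1,-t)$ or of $(-t,1)$. By symmetry, if $z_i$ has ratio $t$, then a nonzero $z_i^+$ either lies in the same quadrant and has ratio $f(t)$, or lies in the opposite quadrant and has ratio $1/f(t)$.

Since $\varphi_\lambda(1,-t)>0$, Euler's identity gives $f(t)<t$. Also $f(0)=f'(0)=0$. Hence $f(t)\le\gamma t$ on $[0,1]$ for some $\gamma<1$, and the derivatives of the iterates $f^N$ tend to zero uniformly on $[0,1]$. The function

$$\tilde f(t)=f(1/t)=\frac{G(t)-t+\beta}{G(t)+1-\beta t}$$

extends smoothly to $[0,1]$, with values in $(0,1)$. So, for large $N$, the map $\tilde f\circ f^{N-1}\circ\tilde f\circ f^N$ is a contraction of $[0,1]$, with a fixed point $t_1\in(0,1)$.

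*The cycle.* Let $n=2N+1$, and take indices modulo $n$. Put $t_{j+1}=1/f(t_j)$ for $j=N$ and $j=2N$, and $t_{j+1}=f(t_j)$ otherwise. The choice of $t_1$ makes this sequence $n$-periodic, and $1/t_0\le\gamma^{N-1}$. For a small $\ell>0$, define $z_j=(a_j,b_j)$ by

$$z_0=N^3(-1,\,1/t_0),\qquad z_j=(-t_j,1)\ \ (1\le j\le N),\qquad z_j=\ell\,(1,-t_j)\ \ (N<j\le2N).$$

Then $\nabla\varphi_\lambda(z_j)^Tz_{j+1}=0$ for all $j$.

Let $\hat a,\hat b$ be the discrete Fourier transforms of $a$ and $b$. At each frequency $\omega=2\pi l/n$ with $1\le l<n$, we have $\sum_{j=1}^N\cos j\omega=-1/2$. Hence, for $\ell=0$ and uniformly in $\omega$,

$$\hat a(\omega)=-N^3+O(N),\qquad \operatorname{Re}\hat b(\omega)=-\tfrac12+O(N^3\gamma^N),\qquad |\hat b(\omega)|=O(N).$$

Thus $\operatorname{Re}\big(\hat b(\omega)\overline{\hat a(\omega)}\big)=N^3/2+O(N^2)$. Fix $N$ large and then $\ell>0$ small, so that these numbers are all positive.

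Let $M$ be the real circulant matrix with eigenvalue $\hat b(\omega)/\hat a(\omega)$ at each nonzero frequency, and eigenvalue $1$ on constant vectors. It is normal and its eigenvalues have positive real parts, so it is positive definite. The vector $q=b-Ma$ is constant, so $F(x)=Mx+q$ commutes with the cyclic shift. The Newton matrices are nonsingular by Lemma 2.2. It follows that the Newton map $T$ sends $a$ to its shift $(a_{j+1})_j$, and $T^n(a)=a$.

*Stability.* Near the cycle, $T(x)$ depends smoothly on the vector $t(x)$ of ratios and on nothing else. So $T^n=\Psi\circ t$ near $a$, for a smooth map $\Psi$. By continuity, nearby orbits visit the same quadrants. Hence $t\circ\Psi$ acts on each ratio separately, by a cyclic rearrangement of the $n$ maps $f$ and $1/f$ used above. Its derivative at $t(a)$ is diagonal, with entries of modulus less than $1$.

The derivative of $\Psi\circ t$ at $a$ has the same eigenvalues. In a suitable norm, $T^n$ therefore maps a small closed ball about $a$ into its interior. We choose the ball so that it excludes $x_*$.

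All pairs along the cycle are nonzero, so near the cycle the step (1) depends continuously on $(x,\mu_k)$. By compactness, there is $\bar\mu>0$ such that any $n$ steps with parameters in $[0,\bar\mu]$ map the ball into itself. For such parameters, the sequence that starts at $a$ does not converge to $x_*$. Multiplying $q$ and $a$ by $\sqrt{\mu/\bar\mu}$ completes the proof. ∎

Letting $\mu\to0$, we see that for this fixed $M$ the unsmoothed Newton method cycles at arbitrarily small distances from the solution as $q$ varies. This includes the Fischer–Burmeister case.

**Example 4.2.** An arbitrary sequence $\mu_k\to0$, as allowed in [6], does not give a quadratic rate. Take $n=1$ and $F(x)=x$, so that H1–H4 hold at $x_*=0$. For $x_k>0$, iteration (1) gives

$$\frac{x_{k+1}}{x_k}=\frac{\sqrt\lambda-\alpha_k}{2-\alpha_k}\in\Big(0,\frac{\sqrt\lambda}2\Big),\qquad \alpha_k=\frac{\lambda x_k}{\sqrt{\lambda x_k^2+(4-\lambda)\mu_k}} .$$

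So $x_k\to0$ at least geometrically. For $\mu_k=1/(k+1)$ it follows that $\alpha_k\to0$, and the quotient tends to $\sqrt\lambda/2$. This is why Step 1 ties $\mu_k$ to the residual.

**Example 4.3.** In Theorem 3.4, monotonicity cannot be replaced by H3, or even by the $P$-matrix property. Let $\Pi$ be a cyclic permutation matrix of order $3$. Then $M=I+3\Pi$ is a $P$-matrix with an eigenvalue of real part $-1/2$. Take $x_*=(1,1,1)^T$ and $F(x)=\varepsilon M(x-x_*)$. For fixed $\mu$, the derivative at $x_*$ of the map in Step 2 is

$$I-\varepsilon\,\frac{2-\lambda/2}{\sigma(1)}\,M+O(\varepsilon^2).$$

For small $\varepsilon>0$, it has an eigenvalue of modulus greater than $1$. So $x_*$ is an unstable fixed point, and the distance bound in Theorem 3.4(a) fails for $\rho_0=0$.

## 5. Concluding remarks

For monotone affine problems, smoothing the Jacobian with a constant parameter $\mu$ gives the full-step iteration a worst-case radius of convergence of exact order $\sqrt\mu$, with no regularity assumption. The same Lyapunov function handles monotone problems with a Lipschitz Jacobian, under strong monotonicity or with the cap of Definition 2.1. The switching rule adds the $q$-quadratic rate, for which we still need H3 at the limit.

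We have not optimized the constants or tested the algorithm numerically. One case also remains open: local convergence of the uncapped iteration (1), with constant $\mu$, at a degenerate solution of a nonlinear problem that is monotone but not strongly monotone. There the decrease given by Lemma 2.4 may be only cubic in the step, and our proof cannot absorb the linearization error.
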